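\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\varepsilon}
\def\bX{\boldsymbol{X}}
\def\bV{\boldsymbol{V}}
\def\btheta{\boldsymbol{\theta}}
\def\hbtheta{\widehat{\boldsymbol{\theta}}}
\def\htheta{\widehat{\theta}}
\def\Vbar{\overline{V}}
\def\calB{\mathcal{B}}
\def\calI{\mathcal{I}}
\def\calP{\mathcal{P}}
\DeclareMathOperator{\sech}{sech}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\Large Empirical Bayes Estimates for a Heteroscedastic Mean\\ When the Errors Have Only $k$ Normal Moments
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Linear empirical Bayes rules use two moments of the errors, whereas the nonparametric rules that improve on them are derived from an exactly normal likelihood. We determine how much of that likelihood is needed. The units are i.i.d.\ with a finite fourth moment, and their known variances may be arbitrarily associated with their means. The standardized errors share their first $k$ moments with the normal law, but their shape is otherwise unknown and may change with the mean and the variance. In the limit of many units, the smallest achievable worst-case excess over the normal-theory Bayes risk, relative to the average variance, is
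$\exp\{-(3/2+o(1))(\pi^2k/2)^{1/3}\}$ as $k\to\infty$. If the observations are distributed exactly as in some normal model, and that model supplies the benchmark, then $\pi^2k/2$ is replaced by $2\pi^2k$. Both exponents are attained by grouping observations according to their variances and minimizing Stein's risk estimate over band-limited functions in each group. For this estimator we also prove a finite-sample oracle inequality with fixed means and independent non-normal errors. Selecting the units with positive means requires far more of the normal assumption: under one further integrability condition, the corresponding loss is of exact order $1/k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that we observe independent random variables
\begin{equation}\label{eq:model}
X_i=\theta_i+\sqrt{V_i}\,\eps_i,\qquad \E\eps_i=0,\quad \E\eps_i^2=1,\qquad 1\le i\le n,
\end{equation}
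together with the variances $\bV=(V_1,\dots,V_n)$. An estimator of $\btheta=(\theta_1,\dots,\theta_n)$ is judged by its risk
$R_n=n^{-1}\sum_{i=1}^n\E(\htheta_i-\theta_i)^2$.
It is customary to add that the $\eps_i$ are standard normal. In applications, however, $X_i$ is a cell mean, a regression coefficient or a transformed count, and its law is only roughly normal.

\citet{wmbz} pointed out that $V_i$ often carries information about $\theta_i$, and proposed to regard it as part of the data. Their group-linear estimator targets the best rule that is affine in $X_i$ with coefficients depending on $V_i$. The risk of such a rule involves only two moments of the errors, and one of their simulations shows the estimator working well with uniform errors. Guarantees for linear shrinkage without normality are given by \citet{xkb16}, among others.

Under normality one can do much better than any linear rule, because the Bayes rule is then determined by the marginal density of the data \citep{brown71,efron11}. This is the basis of nonparametric empirical Bayes estimation, for equal variances \citep{zhang97,jz09}, for unequal variances that are independent of the means \citep{jiang20}, and under a location-scale model for the dependence \citep{chen}. The gain comes from a much stronger assumption: two moments have been replaced by the entire likelihood.

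The closest study of that assumption is by \citet{cdi}. They compare the nonparametric maximum likelihood rule with an oracle that knows the prior and receives exactly normal data. Suppose that each $X_i$ averages $J$ independent sub-Gaussian observations, and that the prior is compactly supported and unrelated to the variances. They show that the excess in root mean squared error is at most $(1/n+1/J)^{1/2}$ up to logarithms, even with estimated variances, and they give a matching lower bound for that rule. When the individual observations are available, \citet{aurora} avoid a likelihood altogether by holding out one replicate.

We ask what can be achieved, by any method, between the two extremes. Assume that the errors have the first $k$ moments of the normal law and nothing else is known about them. Such errors may be discrete, and their distribution function may differ from the normal one by an amount of order $k^{-1/2}$ \citep[see][]{lb}. One might therefore expect the loss against the normal oracle to decay like a power of $k$. For estimation it is much smaller. Over all joint distributions of means and variances for which the data have a finite fourth moment, the minimax excess risk in the limit $n\to\infty$ is the average variance times
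\begin{equation}\label{eq:headline}
\exp\Big\{-\Big(\frac32+o(1)\Big)\Big(\frac{\pi^2k}{2}\Big)^{1/3}\Big\},\qquad k\to\infty .
\end{equation}
Thus about $16\log^3(1/\delta)/(27\pi^2)$ normal moments are necessary and sufficient for a small relative excess $\delta$. For selecting the units with positive means the power law is the truth, and the number of moments needed is of order $1/\delta$.

Our estimator keeps the grouping by variance of \citet{wmbz} and replaces their affine functions by band-limited ones. Several ingredients have precedents. Band-limited kernels were used in empirical Bayes estimation by \citet{zhang97}, and in selection by \citet{assure}. Minimizing the risk estimate of \citet{stein} over a class of rules is the approach of \citet{xkb12}; for nonparametric classes see \citet{cox} and \citet{ghosh}. Fourier smoothing is a standard way to exploit matching moments in the theory of limited independence \citep{dkn}. Our lower bounds start from a normal density multiplied by an oscillating factor, as in the example of \citet{mccullagh}. The main new step is a sharp approximation of normal Bayes rules by band-limited functions that holds uniformly over all priors.

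Section~\ref{sec:cd} defines the benchmark. Section~\ref{sec:methods} introduces the estimator and states the three theorems. Section~\ref{sec:examples} applies them to some specific error distributions, and Section~\ref{sec:conclusion} lists open questions. All proofs are in the appendix.

\section{A Compound Decision Problem with Non-normal Errors}\label{sec:cd}

Throughout, $Z$ is a standard normal variable independent of everything else, and $\varphi$ is its density. We say that $\eps$ \emph{has $k$ normal moments} if $\E\eps^j=\E Z^j$ for $1\le j\le k$.

A \emph{population} $P$ is the law of a triple $(Y,\xi,A)$ with $A>0$ and $\E Y^4<\infty$, such that $\eps=(Y-\xi)/\sqrt A$ has mean zero and variance one given $(\xi,A)$. When we refer to a population, the $(X_i,\theta_i,V_i)$ are i.i.d.\ copies of $(Y,\xi,A)$, and $R_n$ also averages over $\btheta$ and $\bV$. Let $\calP_k$ be the set of populations in which $\eps$ has $k$ normal moments conditionally on $(\xi,A)$. The dependence between $\xi$ and $A$ is unrestricted, and the law of $\eps$ may vary with both.

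Following \citet{cdi}, we use as benchmark the Bayes risk for the same means and variances observed with normal errors,
\begin{equation}\label{eq:rN}
r^N(P)=\E\Big\{\xi-\E\big(\xi\,\big|\,\xi+\sqrt A Z,\ A\big)\Big\}^2 .
\end{equation}
It is never larger than the oracle risk of \citet{wmbz}, which minimizes over affine rules only. The quantity to be determined is
\begin{equation}\label{eq:Delta}
\Delta_k=\inf_{\hbtheta}\ \sup_{P\in\calP_k}\ \limsup_{n\to\infty}\ \frac{R_n-r^N(P)}{\E A},
\end{equation}
where the infimum is over all sequences of estimators.

There is a second version of the question. Let $\calP_k^\circ$ consist of the $P\in\calP_k$ under which $(Y,A)$ has the same law as under some population $P^\circ$ with normal errors. For such $P$ no diagnostic can reveal a departure from normality. An analyst who trusts the normal model will infer $P^\circ$, which is unique by deconvolution, and expect the risk $r^N(P^\circ)$. We define $\Delta_k^\circ$ as in \eqref{eq:Delta}, with $\calP_k^\circ$ and $r^N(P^\circ)$ in place of $\calP_k$ and $r^N(P)$.

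For deterministic $\btheta$ and $\bV$ we use a grouped form of \eqref{eq:rN}. Let the intervals $J_1,\dots,J_m$ partition $(0,\infty)$, and put
\[
\calI_j=\{i:V_i\in J_j\},\qquad U_i=X_i/\sqrt{V_i},\qquad \mu_i=\theta_i/\sqrt{V_i}.
\]
The rule $X_i+\sqrt{V_i}\,g(U_i)$ has squared error $V_i\{\eps_i+g(U_i)\}^2$. With normal errors and the best measurable $g$ in each group, the risk would be
\begin{equation}\label{eq:rnN}
r_n^N=\frac1n\sum_{j=1}^m\ \min_g\sum_{i\in\calI_j}V_i\,\E\{Z+g(\mu_i+Z)\}^2 .
\end{equation}
The $j$th minimization is a Bayes problem whose prior $G_j$ puts mass proportional to $V_i$ at $\mu_i$, $i\in\calI_j$. For a prior $G$, write $f=G*\varphi$ for the marginal density and $g^*=f'/f$. If $\mu\sim G$ and $U=\mu+Z$, then $g^*(U)=-\E(Z|U)$, so $g^*$ is the minimizer.

When moments are known, the obvious extension of a linear rule is a polynomial one. It gives no improvement in the worst case, even with normal errors. Take $A\equiv1$ and $\xi$ uniform on $\{D,2D,\dots,(p+1)D\}$. If $q$ has degree at most $p$, the rule $Y+q(Y/D)$ has risk $1+\E q^2(Y/D)+(2/D)\E q'(Y/D)$. As $D\to\infty$ the quadratic term tends to a positive definite form in $q$ and the linear form tends to zero. The best such rule therefore has risk tending to one, while $r^N(P)\to0$. We need rules that can act locally at arbitrarily many places and are still insensitive to the fine structure of the errors.

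\section{Group-wise Band-limited Shrinkage Methods}\label{sec:methods}

Let $\calB(\Omega)$ be the set of continuous $h:\R\to[-1,1]$ whose Fourier transform, as a distribution, is supported in $[-\Omega,\Omega]$. This set is convex and translation invariant. Bernstein's inequality says that $h'/\Omega\in\calB(\Omega)$ whenever $h\in\calB(\Omega)$ \citep[Chapter 11]{boas}. We measure non-normality at frequencies up to $\Omega$ by
\begin{equation}\label{eq:d}
d_\Omega(\eps)=\sup_{h\in\calB(\Omega)}\max\Big\{\big|\E h(\eps)-\E h(Z)\big|,\ \big|\E\,\eps h(\eps)-\E\,Zh(Z)\big|\Big\}.
\end{equation}
Two lemmas underlie the method. The first says which frequencies are controlled by $k$ moments.

\begin{lemma}\label{lem:moments}
For every $\beta\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. If $\eps$ has $k$ normal moments and $\Omega\le\beta\sqrt{2k}$, then $d_\Omega(\eps)\le e^{-ck}$.
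\end{lemma}

The second says what a Bayes rule loses by ignoring the other frequencies. Put
\begin{equation}\label{eq:kappa}
\kappa(\Omega)=\min_{D>0}\Big\{\frac{D^2}{2}+\frac{\pi\Omega}{2D}\Big\}=\frac32\Big(\frac{\pi\Omega}{2}\Big)^{2/3}.
\end{equation}

\begin{lemma}\label{lem:approx}
For every $\beta\in(0,1)$ there is $\Omega_0(\beta)\ge1$ with the following property. For every $\Omega\ge\Omega_0(\beta)$ and every prior $G$ on $\R$, there are $g\in\Omega\calB(\Omega)$ and $Q\in\Omega^2\calB(\Omega)$ such that $Q\ge g^2$ everywhere and, with $U\sim G*\varphi$,
\[
\E\{g(U)-g^*(U)\}^2\le e^{-\beta\kappa(2\Omega)},\qquad \E\{Q(U)-g^2(U)\}\le e^{-\beta\kappa(\Omega)} .
\]
\end{lemma}

\noindent{\it Remarks:}
\begin{enumerate}
\item Lemma~\ref{lem:approx} places no support, tail or smoothness condition on $G$. This matters here because the prior may change arbitrarily from one variance group to the next.
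\item The two terms in \eqref{eq:kappa} can be read off from the prior with equal mass at $\pm D$. Its Bayes rule $D\tanh(Du)$ has poles at distance $\pi/(2D)$ from the real axis, so its component at frequency $\Omega$ has size about $e^{-\pi\Omega/(2D)}$. That component is located near $u=0$, which the data visit with probability about $e^{-D^2/2}$. The lemma shows that no prior is worse, to first order in the exponent.
\end{enumerate}

\begin{definition}[Group-wise Band-limited Estimator]\label{def:est}
Given $\Omega\ge1$ and the partition $J_1,\dots,J_m$, let $\widehat g_j$ minimize
\[
S_j(g)=\sum_{i\in\calI_j}V_i\big\{1+g^2(U_i)+2g'(U_i)\big\}
\]
over $g\in\Omega\calB(\Omega)$. Define
\[
\htheta_i^{BL}=X_i+\sqrt{V_i}\,\widehat g_j(U_i)\quad(i\in\calI_j),\qquad \widehat S=\frac1n\sum_{j=1}^mS_j(\widehat g_j).
\]
\end{definition}

Each minimization is a convex problem. By Bernstein's inequality, $\calB(\Omega)$ is compact under locally uniform convergence of functions and their derivatives, so a minimizer exists and can be chosen measurably.

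\begin{theorem}\label{thm:oracle}
Assume \eqref{eq:model} with deterministic $\btheta,\bV$ and $M_4=n^{-1}\sum_i\E X_i^4<\infty$. Let $\beta\in(0,1)$, $\Omega\ge\Omega_0(\beta)$, $\Vbar=n^{-1}\sum_iV_i$, and
\[
B_n=\frac{4\Omega^2}{n}\sum_{i=1}^nV_i\,d_\Omega(\eps_i)+C\Omega^3\Big(\frac{mM_4}{n}\Big)^{1/2},
\]
where $C$ is an absolute constant. For $\hbtheta=\hbtheta^{BL}$ the following holds.
\begin{enumerate}
\item The minimized criterion estimates the risk: $|R_n-\E\widehat S|\le B_n$.
\item Whatever the laws of the errors,
\begin{equation}\label{eq:oracle}
R_n\le r_n^N+2\Vbar e^{-\beta\kappa(\Omega)}+2B_n .
\end{equation}
\item If the errors are normal, then $\E\widehat S\le r_n^N+\Vbar e^{-\beta\kappa(2\Omega)}$.
\end{enumerate}
\end{theorem}

To pass to populations, we let the partition depend on $n$ so that
\begin{equation}\label{eq:bins}
m/n\to0,\qquad \max\{|J_j|:J_j\cap K\ne\emptyset\}\to0\quad\text{for every compact }K\subset(0,\infty),
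\end{equation}
where $|J_j|$ denotes length. For example, one can cut $\{v:|\log v|\le\log n\}$ into $\lfloor n^{1/3}\rfloor$ pieces of equal logarithmic length and add the two remaining intervals. The next theorem is our main result.

\begin{theorem}\label{thm:main}
As $k\to\infty$,
\begin{equation}\label{eq:main}
\log\Delta_k\sim-\frac32\Big(\frac{\pi^2k}{2}\Big)^{1/3},\qquad
\log\Delta_k^\circ\sim-\frac32\big(2\pi^2k\big)^{1/3}.
\end{equation}
More precisely:
\begin{enumerate}
\item Both exponents are attained by $\hbtheta^{BL}$ with bins satisfying \eqref{eq:bins} and $\Omega=\beta_k\sqrt{2k}$, where $\beta_k\uparrow1$ sufficiently slowly.
\item Both lower bounds hold for every $n$, and even for estimators that know the population. They use $A\equiv1$, a two-point law for $\xi$, and smooth error densities between $\varphi/2$ and $2\varphi$. For $\Delta_k$ the error can also be taken symmetric and independent of $\xi$.
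\end{enumerate}
\end{theorem}

\noindent{\it Remarks on the theorem:}
\begin{enumerate}
\item The upper bound for $\Delta_k$ allows the means to depend on the variances and the error law to depend on both. The lower bound uses neither freedom. Hence these forms of dependence cost nothing in the leading exponent.
\item The theorem shows that the constant in \eqref{eq:kappa} is the best possible in Theorem~\ref{thm:oracle}. If \eqref{eq:oracle} held with some $\beta>1$, then Lemma~\ref{lem:moments} would give an upper bound on $\Delta_k$ below the lower bound.
\item The comparison is with the normal-theory Bayes risk. An oracle that knows the true error law may do far better, for instance when discrete errors make $\xi$ a function of $Y$. We make no claim to compete with that oracle.
\end{enumerate}

Estimated means are often used to choose among the units. Let a selection rule choose unit $i$ with probability $\widehat p_i(\bX,\bV)\in[0,1]$, and let its gain be $W_n=n^{-1}\sum_i\E\,\theta_i\widehat p_i$, as in \citet{chen} and \citet{assure}. The normal-theory optimum is
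\[
w^N(P)=\E\Big[\big\{\E(\xi\,|\,\xi+\sqrt AZ,\ A)\big\}_+\Big].
\]
The analogue of \eqref{eq:Delta}, with the infimum over all sequences of selection rules, is
\[
\Gamma_k=\inf_{\widehat p}\ \sup_{P\in\calP_k:\ \E(Y^4/A)<\infty}\ \limsup_{n\to\infty}\ \frac{w^N(P)-W_n}{\E\sqrt A}.
\]

\begin{theorem}\label{thm:selection}
There are absolute constants $0<c<C<\infty$ such that $c/k\le\Gamma_k\le C/k$ for all large $k$. The upper bound is attained by $\widehat p_i=p_j(U_i)$, $i\in\calI_j$, where the bins satisfy \eqref{eq:bins} and $p_j$ maximizes
\[
T_j(p)=\sum_{i\in\calI_j}\big\{X_i\,p(U_i)-\sqrt{V_i}\,p'(U_i)\big\}
\]
over the nonnegative $p\in\calB(\sqrt k)$. The lower bound holds for every $n$, at a population $P\in\calP_k^\circ$ in which $(\xi,A)$ has the same law as under $P^\circ$.
\end{theorem}

The two rates differ because the optimal selection rule is a step function. It cannot be made band-limited without blurring the threshold over a distance $1/\Omega$, and this costs $1/\Omega^2$. A posterior mean is analytic, and is steep only where observations are rare.

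\section{Examples}\label{sec:examples}

In example (a), consider a one-way layout with known error variance, in which $X_i$ is the mean of the observations in cell $i$. Suppose that the cells are independent and each observation is normal, but that within a cell only every set of $k$ observations is known to be independent. The cell mean need not be normal. Its $j$th power expands into products involving at most $j$ observations, so $\eps_i$ has $k$ normal moments. Lemma~\ref{lem:moments} and Theorem~\ref{thm:oracle} then apply however the cell counts are related to the cell means.

In example (b), let $\eps_i$ have the Gauss--Hermite law on $\ell$ points, which has $2\ell-1$ normal moments. If $\xi$ is discrete, then $Y$ has no density given $A$, and Tweedie's formula cannot be applied to its distribution. Nevertheless the limiting risk of $\hbtheta^{BL}$ is at most $r^N(P)+(\E A)\exp\{-(3/2+o(1))(\pi^2\ell)^{1/3}\}$ as $\ell\to\infty$.

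In example (c), no moment beyond the second is matched exactly. Let $\eps=\sum_l\zeta_l$, where the $\zeta_l$ are independent and centered, with total variance one and $\sum_l\E|\zeta_l|^3\le L$. For an average of $J$ i.i.d.\ observations, $L$ is of order $J^{-1/2}$. Lindeberg's replacement argument and a leave-one-out Taylor expansion give, respectively,
\[
|\E h(\eps)-\E h(Z)|\le\tfrac12L\|h'''\|_\infty,\qquad |\E\,\eps h(\eps)-\E h'(\eps)|\le\tfrac32L\|h''\|_\infty .
\]
Applying the first bound to $h$ and to $h'$, and using $\E Zh(Z)=\E h'(Z)$, we obtain $d_\Omega(\eps)\le2\Omega^4L$ for $\Omega\ge1$. Suppose that all the $\eps_i$ are of this form, and take $\beta=1/2$ and $\Omega=\log^{3/2}(1/L)$. Then $\beta\kappa(\Omega)\ge\log(1/L)$, and for small $L$ the inequality \eqref{eq:oracle} gives
\[
R_n\le r_n^N+C\,\Vbar L\log^9(1/L)+C\Big(\frac{mM_4}{n}\Big)^{1/2}\log^{9/2}(1/L).
\]
Up to logarithms, the term for non-normality is $J^{-1/2}$, as in \citet{cdi} when the Bayes risk is of constant order. Here the means may be unbounded and related to the variances, and the errors need only four moments. On the other hand, we take the variances to be known.

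\section{Conclusion and Directions for Further Investigation}\label{sec:conclusion}

For squared error, the gains promised by nonparametric empirical Bayes theory depend only on the low frequencies of the error law. Grouping by variance and restricting each rule to those frequencies secures the gains up to \eqref{eq:headline} when $k$ moments are normal, and no estimator has a better exponent. Selection is much more sensitive to the same departures from normality. We mention three open questions.
\begin{enumerate}
\item Theorem~\ref{thm:main} identifies the leading exponent and does not give useful numbers for small $k$. The value of $\Delta_4$, for errors with normal skewness and kurtosis, would be of particular interest.
\item The term $(m/n)^{1/2}$ in Theorem~\ref{thm:oracle} comes from a global bound on an empirical process. Under tail conditions a localized argument may give nearly $m/n$.
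\item The group-linear estimator never has larger risk than $\bX$ under normal errors. We have not shown this for $\hbtheta^{BL}$, and it would be useful to combine that property with \eqref{eq:oracle}.
\end{enumerate}

\appendix
\section*{Appendix: Proofs}

The positive constants $c,C$ may change from line to line. They may depend on the fixed parameters $\beta$ and $\eta$ where these appear, but never on $k$, $\Omega$, the prior or the error law.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moments}}]
We first compare characteristic functions. Let $\ell=\lfloor k/2\rfloor$, and let $H_j$ be the Hermite polynomials with $xH_j=H_{j+1}+jH_{j-1}$ and $\E H_j^2(Z)=j!$. Put
\[
u_\omega(x)=\sum_{j=0}^{\ell-1}a_j(\omega)H_j(x),\qquad a_j(\omega)=e^{-\omega^2/2}\frac{(i\omega)^j}{j!}.
\]
Since $a_j'=-\omega a_j+ia_{j-1}$ and $ija_j=-\omega a_{j-1}$, with $a_{-1}=0$, the recurrence gives
\[
\partial_\omega u_\omega(x)-ixu_\omega(x)=-a_{\ell-1}(\omega)\{\omega H_{\ell-1}(x)+iH_\ell(x)\}.
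\]
The squared modulus of the right side is a polynomial in $x$ of degree at most $2\ell\le k$. Its expectation at $x=\eps$ therefore equals its expectation at $x=Z$, which is
\[
(\omega^2+\ell)\,e^{-\omega^2}\frac{\omega^{2(\ell-1)}}{(\ell-1)!}.
\]
Let $\beta'=(1+\beta)/2$. For $|\omega|\le\beta'\sqrt{k/2}$ this is at most $e^{-ck}$, by the Chernoff bound for a Poisson variable with mean $\omega^2$. Integrate $\partial_\omega\{e^{-i\omega\eps}u_\omega(\eps)\}$ from zero, where $u_0=1$. Minkowski's inequality gives $\|u_\omega(\eps)-e^{i\omega\eps}\|_2\le e^{-ck}$ in the same range, and hence
$|\E u_\omega^2(\eps)-\E e^{2i\omega\eps}|\le3e^{-ck}$.
The same holds for $Z$, and $\E u_\omega^2(\eps)=\E u_\omega^2(Z)$ because $u_\omega^2$ has degree less than $k$. Thus
\begin{equation}\label{eq:cf}
\big|\E e^{it\eps}-\E e^{itZ}\big|\le e^{-ck},\qquad |t|\le\beta'\sqrt{2k}.
\end{equation}

Next we localize. Let $T$ have density proportional to $\{\sin(x/2k)/(x/2k)\}^{2k}$, whose Fourier transform is supported in $[-1,1]$. The normalizing integral is at least one, so $\P(|T|>k^2)\le e^{-k}$ and $\E|T|\le2k^2$ for large $k$. The function $\tau(x)=\P(|x-T|\le2k^2)$ takes values in $[0,1]$, has Fourier transform supported in $[-1,1]$, and satisfies $\int(1+|x|)\tau(x)\,dx\le Ck^4$. Markov's inequality for $\eps^{2\ell}$ gives $\P(|\eps|>k^2)\le e^{-k}$. Therefore $\E\{1-\tau(\eps)\}\le2e^{-k}$, and by the Cauchy--Schwarz inequality
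\[
\E(1+|\eps|)\{1-\tau(\eps)\}\le3e^{-k/2}.
\]
The same bound holds for $Z$. For $h\in\calB(\Omega)$ and $j\in\{0,1\}$, the function $F(x)=x^jh(x)\tau(x)$ has Fourier transform bounded by $Ck^4$ and supported in $[-\Omega-1,\Omega+1]$. Fourier inversion and \eqref{eq:cf} give $|\E F(\eps)-\E F(Z)|\le Ck^5e^{-ck}$. Combining this with the last display proves the lemma.
\end{proof}

For a prior $G$, let $\E_x$ denote expectation given $\mu+Z=x$, and write $W=\mu-x$. Fix $\beta\in(0,1)$ and put
\[
\Lambda(x)=\E_xe^{\beta W^2/2},\qquad D(x)=\max\Big\{D_0,\ \big(2\beta^{-1}\log\Lambda(x)\big)^{1/2}\Big\},
\]
where $D_0\ge2$ is a large constant depending only on $\beta$. If $U\sim G*\varphi$, then $\E\Lambda(U)=\E e^{\beta Z^2/2}=(1-\beta)^{-1/2}$. Since $\Lambda\ge1$, it follows that for every $G$
\begin{equation}\label{eq:Dmoment}
\E e^{\beta D^2(U)/2}\le C .
\end{equation}

\begin{lemma}[A zero-free rectangle]\label{lem:zero}
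If $D_0$ is large enough, then for every $G$ and every real $x$ the entire function $f=G*\varphi$ has no zero in
\[
\big\{x+u+iy:\ |u|\le2,\ |y|\le\beta\pi/(2D(x))\big\},
\]
and $|g^*|\le CD(x)$ there. Moreover $|g^*(x)|\le D(x)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:zero}}]
Write $D=D(x)$ and $\chi(z)=\E_xe^{zW}$. Then
\[
f(x+z)=f(x)e^{-z^2/2}\chi(z),\qquad g^*(x+z)=-z+\chi'(z)/\chi(z).
\]
Jensen's inequality gives $\E_x|W|\le D$. Hence $|g^*(x)|\le D$, and $\chi(u)\ge e^{-2D}$ for $|u|\le2$.

Let $\gamma=\beta^{-1/2}$ and $c_0=\cos(\sqrt\beta\,\pi/2)>0$. For large $D_0$ the function $(1+t)e^{2t-\beta t^2/2}$ decreases on $t\ge\gamma D$. Since $\Lambda(x)\le e^{\beta D^2/2}$,
\[
\delta:=\E_x\big[(1+|W|)e^{2|W|};\,|W|>\gamma D\big]\le(1+\gamma D)e^{2\gamma D-(1-\beta)D^2/2}\le\frac{c_0}{4}e^{-2D}\le\frac{c_0}4\chi(u).
\]
Let $z=u+iy$ with $u,y$ as in the statement. On $|W|\le\gamma D$ we have $\cos(yW)\ge c_0$. Therefore
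\[
\operatorname{Re}\chi(z)\ge c_0\chi(u)-2\delta\ge\frac{c_0}{2}\chi(u),\qquad |\chi'(z)|\le\gamma D\chi(u)+\delta,
\]
and the claims about the rectangle follow.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:approx}}]
Since $\beta<1$ is arbitrary, it suffices to prove the two bounds with an extra factor $\exp\{o(\Omega^{2/3})\}$ that does not depend on $G$. We take $\Omega$ large throughout.

\smallskip
\noindent{\bf Step i)} \emph{A local low-pass filter.} Let $N=2\lceil\Omega^{3/4}\rceil$ and $\Omega_1=\Omega-3N$, and put
\[
s(z)=\Big(\frac{\sin3z}{3z}\Big)^N,\qquad K(t)=s(t)\,\frac{\sin\Omega_1t}{\pi t}.
\]
The Fourier transform of $K$ is supported in $[-\Omega,\Omega]$, and $\|K\|_1\le C\log\Omega$. Also
$|s(z)|\le e^{3N|\operatorname{Im}z|}\min\{1,|3z|^{-N}\}$.

Suppose that $h$ is real and bounded by $M$ on $\R$. Suppose also that its restriction to $[x-1,x+1]$ extends analytically, with the same bound, to the closed rectangle $|\operatorname{Re}z-x|\le1$, $|\operatorname{Im}z|\le y$, where $0<y\le1$. We claim that
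\begin{equation}\label{eq:filter}
|K*h(x)-h(x)|\le CM\big\{y^{-1}e^{-(\Omega-6N)y}+3^{-N}\big\}.
\end{equation}
The range $|t|>1$ contributes at most $M3^{-N}$ to $\int K(t)h(x+t)\,dt$. The rest is the imaginary part of the principal value integral of $s(z)h(x+z)e^{i\Omega_1z}/(\pi z)$ over $[-1,1]$. Close the contour through $1+iy$ and $-1+iy$. The pole at zero contributes $ih(x)$. The integrand is at most $Me^{-(\Omega-6N)y}/(\pi y)$ on the top side and at most $M3^{-N}$ on the vertical sides. This proves \eqref{eq:filter}.

\smallskip
\noindent{\bf Step ii)} \emph{Pointwise bounds.} Let $\bar g$ be $g^*$ truncated to $[-\sqrt\Omega,\sqrt\Omega]$, and define
\[
g=K*\bar g,\qquad q=K*(\bar g^2),\qquad \rho(x)=\max_{|t|\le1}\big|g^2(x+t)-q(x+t)\big|.
\]
Then $|g|\le C\sqrt\Omega\log\Omega$, so $g\in\Omega\calB(\Omega)$. Also $|q|+\rho\le C\Omega\log^2\Omega$.

Suppose first that $D=D(x)\le\Omega^{2/5}$. By Lemma~\ref{lem:zero}, $|g^*|\le\sqrt\Omega$ on the rectangle of that lemma, and in particular $\bar g=g^*$ on $[x-2,x+2]$. Apply \eqref{eq:filter} to $\bar g$ and $\bar g^2$ with $y=\beta\pi/(2D)$. At every point within distance one of $x$ we get
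\[
|g-g^*|+|q-(g^*)^2|\le\Omega^2\big\{e^{-a/D}+3^{-N}\big\},\qquad a=\beta\pi(\Omega-6N)/2 .
\]
For $j=1,2$ put $\kappa_j=\beta\kappa(j(\Omega-6N))$, so that $\kappa_j=\beta\kappa(j\Omega)-o(\Omega^{2/3})$. By \eqref{eq:kappa} we have $ja/D+\beta D^2/2\ge\kappa_j$. Since $3^{-N}\le e^{-\kappa_2}$ and $|g+g^*|\le\Omega$ at these points,
\begin{equation}\label{eq:pointwise}
\rho(x)\le2\Omega^3e^{\beta D^2(x)/2-\kappa_1},\qquad
\{g(x)-g^*(x)\}^2\le4\Omega^4e^{\beta D^2(x)/2-\kappa_2}.
\end{equation}
If instead $D>\Omega^{2/5}$, then $e^{\beta D^2/2-\kappa_2}\ge e^{\beta D^2/4}\ge D^2$, while $\rho(x)\le\Omega^2$ and $|g(x)-g^*(x)|\le\Omega+D$. So \eqref{eq:pointwise} holds for all $x$. By \eqref{eq:Dmoment},
\begin{equation}\label{eq:mean}
\E\rho(U)\le C\Omega^3e^{-\kappa_1},\qquad \E\{g(U)-g^*(U)\}^2\le C\Omega^4e^{-\kappa_2}.
\end{equation}
The second of these is the first assertion of the lemma.

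\smallskip
\noindent{\bf Step iii)} \emph{The majorant.} Let $T$ be independent of $(\mu,Z)$ with density proportional to $s$. Since $\int s\ge c/N$, we have $\P(|T|>1)\le CN3^{-N}\le1/2$. Put
\[
Q(x)=q(x)+2\E\rho(x+T).
\]
Its Fourier transform is supported in $[-\Omega,\Omega]$ and $|Q|\le\Omega^2$. For $|t|\le1$ we have $\rho(x+t)\ge|g^2(x)-q(x)|$, so $Q\ge g^2$.

For $|t|\le1$ and $|z|\le\sqrt\Omega+1$ we have $\varphi(z-t)\le e^{\sqrt\Omega+1}\varphi(z)$. Hence
\[
\E\rho(\mu+Z+T)\le\Omega^2\big\{\P(|T|>1)+\P(|Z|>\sqrt\Omega)\big\}+e^{\sqrt\Omega+1}\E\rho(U).
\]
Finally $\E\{Q(U)-g^2(U)\}\le\E\rho(U)+2\E\rho(U+T)$. By \eqref{eq:mean} and the last display, this is at most $\exp\{-\beta\kappa(\Omega)+o(\Omega^{2/3})\}$.
\end{proof}

\begin{lemma}[Fluctuation within each group]\label{lem:fluct}
Let $(a_i,U_i)$ be finitely many independent pairs of real random variables. With the supremum over continuously differentiable $h$ satisfying $|h|\le M$ and $|h'|\le M$,
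\[
\E\sup_h\Big|\sum_i\big\{a_ih(U_i)-\E a_ih(U_i)\big\}\Big|\le CM\Big\{\sum_i\E\,a_i^2(1+U_i^2)\Big\}^{1/2},
\]
provided that the right side is finite.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:fluct}}]
For a set $B$ let $\nu(B)=\sum_i\big(a_iI_{\{U_i\in B\}}-\E a_iI_{\{U_i\in B\}}\big)$. The centered sum equals
\[
\sum_{l\in\mathbb Z}\Big\{h(l)\,\nu\big([l,l+1)\big)+\int_l^{l+1}h'(t)\,\nu\big((t,l+1)\big)\,dt\Big\}.
\]
If $B\subset[l,l+1)$, then $\E|\nu(B)|\le v_l^{1/2}$, where $v_l=\sum_i\E a_i^2I_{\{l\le U_i<l+1\}}$. So the left side in the lemma is at most $2M\sum_lv_l^{1/2}$. By the Cauchy--Schwarz inequality this is at most $CM\{\sum_l(1+l^2)v_l\}^{1/2}$, which gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Write $d_i=d_\Omega(\eps_i)$. For $g\in\Omega\calB(\Omega)$ put
\[
L_j(g)=\sum_{i\in\calI_j}V_i\big\{1+g^2(U_i)+2\eps_ig(U_i)\big\}.
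\]
Since $\E\eps_i^2=1$, we have $nR_n=\sum_j\E L_j(\widehat g_j)$. Also
\[
L_j(g)-S_j(g)=2\sum_{i\in\calI_j}V_i\{\eps_ig(U_i)-g'(U_i)\}.
\]
For fixed $g$, the identity $\E Zg(\mu_i+Z)=\E g'(\mu_i+Z)$ and \eqref{eq:d} bound the expectation of this difference in absolute value by $2(\Omega+\Omega^2)\sum_{i\in\calI_j}V_id_i$. The functions $g,g',g''$ are bounded by $\Omega^3$, and
\[
\E\,V_i^2(1+\eps_i^2)(1+U_i^2)=\E\{V_i+(X_i-\theta_i)^2\}(V_i+X_i^2)\le C\,\E X_i^4 .
\]
Lemma~\ref{lem:fluct}, applied with $a_i=V_i\eps_i$ and with $a_i=V_i$, therefore gives
\[
\E\sup_g|L_j(g)-S_j(g)|\le4\Omega^2\sum_{i\in\calI_j}V_id_i+C\Omega^3\Big(\sum_{i\in\calI_j}\E X_i^4\Big)^{1/2}.
\]
Summing over $j$ and using the Cauchy--Schwarz inequality proves the first part.

For a nonempty group $j$, take $g$ and $Q$ from Lemma~\ref{lem:approx} with the prior $G_j$, and let $U=\mu+Z$ with $\mu\sim G_j$. Then
\begin{equation}\label{eq:pyth}
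\E\{1+g^2(U)+2g'(U)\}=\E\{Z+g(U)\}^2=\E\{Z+g^*(U)\}^2+\E\{g(U)-g^*(U)\}^2 .
\end{equation}
If the errors are normal, $\E S_j(g)$ is $\sum_{i\in\calI_j}V_i$ times \eqref{eq:pyth}. Since $S_j(\widehat g_j)\le S_j(g)$, the third part follows.

For general errors, use $g^2\le Q$ and $Q+2g'\in3\Omega^2\calB(\Omega)$ to get
\[
\E S_j(g)\le\Big(\sum_{i\in\calI_j}V_i\Big)\E\{1+Q(U)+2g'(U)\}+3\Omega^2\sum_{i\in\calI_j}V_id_i .
\]
By \eqref{eq:pyth} and Lemma~\ref{lem:approx}, $\E\widehat S\le r_n^N+2\Vbar e^{-\beta\kappa(\Omega)}+B_n$. Together with the first part this proves \eqref{eq:oracle}.
\end{proof}

The lower bounds use the Hermite functions $\psi_0,\psi_1,\dots$. They are orthonormal in $L^2(\R)$, and $\psi_0,\dots,\psi_k$ span the products of $\varphi$ with polynomials of degree at most $k$. They satisfy $|\psi_j|\le1$ \citep{indritz}, the relation $\int e^{i\omega x}\psi_j(x)\,dx=\sqrt{2\pi}\,i^j\psi_j(\omega)$, and Mehler's formula \citep{szego}
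\[
\sum_{j\ge0}e^{-jt}\psi_j^2(\omega)=\{\pi(1-e^{-2t})\}^{-1/2}\exp\{-\omega^2\tanh(t/2)\},\qquad t>0 .
\]
For bounded $v$ put $\Pi v=\sum_{j\le k}\psi_j\int v\psi_j$. Then $\varphi\cdot(v-\Pi v)$ is orthogonal to every polynomial of degree at most $k$.

\begin{lemma}[High frequencies barely affect $k$ moments]\label{lem:high}
For every $\eta>0$ there is $c>0$ such that, for large $k$ and all $|\omega|\ge(1+\eta)\sqrt{2k}$,
\[
\|\Pi\cos(\omega\,\cdot)\|_\infty+\|\Pi\sin(\omega\,\cdot)\|_\infty\le e^{-ck}.
\]
For arbitrary real $\omega$ the left side is at most $Ck$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:high}}]
The left side is at most $2\sqrt{2\pi}\sum_{j\le k}|\psi_j(\omega)|$, which gives the last claim. For $|\omega|\ge(1+\eta)\sqrt{2k}$, Mehler's formula gives
\[
\sum_{j\le k}\psi_j^2(\omega)\le\{\pi(1-e^{-2t})\}^{-1/2}\exp\big[k\{t-2(1+\eta)^2\tanh(t/2)\}\big].
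\]
The coefficient of $k$ is negative for a small fixed $t$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
The two exponents in \eqref{eq:main} are $\kappa(\sqrt{2k})$ and $\kappa(2\sqrt{2k})$.

\smallskip
\noindent{\bf Step i)} \emph{Upper bounds.} We first show that, under \eqref{eq:bins}, every population satisfies
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}\E r_n^N\le r^N(P).
\end{equation}
If $g(u,v)$ is constant in $v$ on each bin, then \eqref{eq:rnN} gives
$\E r_n^N\le\E A\{Z+g(\xi/\sqrt A+Z,A)\}^2$.
The infimum of the right side over all measurable $g$ is $r^N(P)$. The minimizer is square integrable under the finite measure obtained by weighting the law of $(\xi/\sqrt A+Z,A)$ by $A$. It can therefore be approximated in that norm by continuous functions with compact support in $\R\times(0,\infty)$. By \eqref{eq:bins}, each of these is a uniform limit of functions that are constant in $v$ on the bins. This proves \eqref{eq:limit}.

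Fix $\beta<1$, let $k$ be large, and take $\Omega=\beta\sqrt{2k}$. For $P\in\calP_k$ apply Theorem~\ref{thm:oracle} conditionally on $(\btheta,\bV)$. Lemma~\ref{lem:moments}, Jensen's inequality and $m/n\to0$ give $\limsup_n\E B_n\le8ke^{-ck}\E A$. Hence \eqref{eq:oracle} and \eqref{eq:limit} yield
\[
\limsup_n\,\{R_n-r^N(P)\}/\E A\le2e^{-\beta\kappa(\Omega)}+16ke^{-ck}.
\]
If $P\in\calP_k^\circ$, then $\E\widehat S$ is the same under $P$ and $P^\circ$. Apply the first part of Theorem~\ref{thm:oracle} under $P$, and the third part with \eqref{eq:limit} under $P^\circ$. This gives
\[
\limsup_n\,\{R_n-r^N(P^\circ)\}/\E A\le e^{-\beta\kappa(2\Omega)}+8ke^{-ck}.
\]
For each $\beta$ these bounds hold for all $k$ beyond a threshold that does not depend on $P$. Letting $\beta\uparrow1$ slowly with $k$ gives both upper bounds.

\smallskip
\noindent{\bf Step ii)} \emph{Two-point populations.} Let $A\equiv1$, let $\xi=\pm D$ with equal probabilities, and let $f_\pm$ be the two conditional densities of $Y$. The units are independent, so for every $n$ and every estimator $R_n$ is at least the Bayes risk
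\begin{equation}\label{eq:twopoint}
r(f_+,f_-)=2D^2\int\frac{f_+f_-}{f_++f_-}.
\end{equation}
The integrand is increasing in each of $f_+,f_-$ and homogeneous of degree one. With normal errors the densities are $\varphi_\pm(y)=\varphi(y)e^{\pm Dy-D^2/2}$, and
\[
r^N=D^2e^{-D^2/2}\int\varphi(y)\sech(Dy)\,dy\le1 .
\]
In the remaining steps fix $\eta>0$, put $\Omega=(1+2\eta)\sqrt{2k}$, and let $k$ be large.

\smallskip
\noindent{\bf Step iii)} \emph{Lower bound for $\Delta_k$.} Let $v(x)=\cos\Omega x$ and $\delta=\|\Pi v\|_\infty\le e^{-ck}$. Give $\eps$, independently of $\xi$, the density
\[
\varphi\cdot\{1+(v-\Pi v)/3\}.
\]
This function is smooth and symmetric, lies between $\varphi/2$ and $2\varphi$, integrates to one, and has $k$ normal moments. Let $D$ be a multiple of $2\pi/\Omega$ nearest to $(\pi\Omega/2)^{1/3}$. Then $v(y\mp D)=v(y)$, and so
$f_\pm\ge(1-\delta)\varphi_\pm\cdot(1+v/3)$. By \eqref{eq:twopoint},
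\[
r(f_+,f_-)\ge(1-\delta)\Big\{r^N+\frac{D^2}{3}e^{-D^2/2}\int\varphi(y)\sech(Dy)\cos(\Omega y)\,dy\Big\}.
\]
The Fourier transform of $\sech(Dy)$ is $(\pi/D)\sech\{\pi\omega/(2D)\}$. The last integral therefore equals
\[
\frac{\sqrt{\pi/2}}{D}\,\E\sech\frac{\pi(\Omega+Z)}{2D}\ \ge\ \frac cD\,e^{-\pi\Omega/(2D)}.
\]
Our choice of $D$ gives $D^2/2+\pi\Omega/(2D)=\kappa(\Omega)+o(1)$. Hence $\Delta_k\ge ce^{-\kappa(\Omega)}-\delta$. Let $k\to\infty$ and then $\eta\downarrow0$.

\smallskip
\noindent{\bf Step iv)} \emph{Lower bound for $\Delta_k^\circ$.} Now let $D=(\pi\Omega)^{1/3}$, so that $D^2$ and $\Omega/D$ are of order $k^{1/3}$. Put
\[
v(x)=e^{-D^2x^2/2}\sin\Omega x=\E\sin\{(\Omega+DZ)x\}.
\]
By Lemma~\ref{lem:high},
\[
\delta:=\|\Pi v\|_\infty\le e^{-ck}+Ck\,\P\big(D|Z|>\eta\sqrt{2k}\big)\le e^{-ck^{2/3}}.
\]
With $\lambda=1+\eta$ and $0<t\le1/4$, define
\[
h(y)=te^{-D^2/2}\varphi(\lambda y)\,(v-\Pi v)(\lambda y),\qquad f_\pm=\varphi_\pm\mp h .
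\]
The inequality $e^{-by^2/2}\le e^{D^2/(2b)}e^{-D|y|}$, used with $b=D^2$ and with $b=\lambda^2-1$, shows that
\[
|h(y)|\le te^{-D^2/2}\varphi(y)e^{-D|y|}\big\{e^{1/2}+\delta e^{D^2/(2\lambda^2-2)}\big\}\le2t\min\{\varphi_+(y),\varphi_-(y)\}.
\]
Also $h$ is orthogonal to polynomials of degree at most $k$, and $f_++f_-=\varphi_++\varphi_-$. The population thus belongs to $\calP_k^\circ$, its error densities lie between $\varphi/2$ and $2\varphi$, and $r^N(P^\circ)=r^N$. By \eqref{eq:twopoint},
\[
r(f_+,f_-)-r^N=2D^2\int\Big\{h(y)\tanh(Dy)-\frac{h^2(y)}{\varphi_+(y)+\varphi_-(y)}\Big\}dy\ \ge\ 2D^2e^{-D^2/2}\{t(I-\delta)-4t^2\},
\]
where $I=(2\pi)^{-1/2}\int e^{-\sigma^2y^2/2}\sin(\lambda\Omega y)\tanh(Dy)\,dy$ and $\sigma^2=\lambda^2(1+D^2)$. Substituting
$\tanh(Dy)=D^{-1}\int_0^\infty\sin(\omega y)/\sinh\{\pi\omega/(2D)\}\,d\omega$
gives
\[
I=\frac1{2\sigma D}\int_0^\infty\frac{e^{-(\omega-\lambda\Omega)^2/(2\sigma^2)}-e^{-(\omega+\lambda\Omega)^2/(2\sigma^2)}}{\sinh\{\pi\omega/(2D)\}}\,d\omega .
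\]
The numerator is nonnegative, and is at least $1/2$ on $[\lambda\Omega-\sigma,\lambda\Omega]$. Hence $I\ge2\gamma$, where $\gamma=e^{-\pi\lambda\Omega/(2D)}/(4D)$. For large $k$ we have $\delta\le\gamma$. Taking $t=\gamma/8$ yields
\[
\Delta_k^\circ\ge\frac1{128}\exp\Big\{-\frac{D^2}2-\frac{\pi\lambda\Omega}{D}\Big\}\ge\frac1{128}e^{-\lambda\kappa(2\Omega)} .
\]
Letting $k\to\infty$ and then $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:selection}}]
{\bf Step i)} \emph{Smoothing a threshold.} Let $G$ be a prior with finite support, and put $F(b)=\int\mu\,\P(\mu+Z>b)\,dG(\mu)$. Normal posterior means are monotone, so the best gain with normal errors is $\sup_bF(b)$. For $b>k$,
\[
F(b)-F(k)\le\sup_{x\ge0}x\,\P(Z>k+x)\le e^{-k^2/2},
\]
and similarly for $b<-k$. A maximizer $b_0$ of $F$ on $[-k,k]$ is therefore within $e^{-k^2/2}$ of optimal.

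We claim that
\begin{equation}\label{eq:second}
|F''(b)|\le C(1+|b-b_0|)\quad\text{for all }b .
\end{equation}
By symmetry assume $b_0\ge0$. If $b_0>0$, then $F'(b_0)=-\int\mu\varphi(b_0-\mu)\,dG\ge0$, and so
\[
\frac{b_0}2\,\varphi\Big(\frac{b_0}2\Big)\,G\Big(\Big[\frac{b_0}2,\frac{3b_0}2\Big]\Big)\le\int\mu_+\varphi(b_0-\mu)\,dG\le\int\mu_-\varphi(b_0-\mu)\,dG\le\varphi(b_0).
\]
Thus $b_0\,G([b_0/2,3b_0/2])\le2$, which also holds if $b_0=0$. Differentiating $F'$ gives
\[
|F''(b)|\le1+|b|\int|b-\mu|\varphi(b-\mu)\,dG .
\]
If $|b-b_0|\le b_0/4$, split the integral according to whether $\mu\in[b_0/2,3b_0/2]$. Both parts remain bounded after multiplication by $|b|\le5b_0/4$. Otherwise $|b|\le5|b-b_0|$. This proves \eqref{eq:second}.

Let $T$ have density proportional to $\{\sin(\sqrt k\,t/6)/t\}^6$, and put $p(u)=\P(b_0+T<u)$. Then $p$ is nonnegative and belongs to $\calB(\sqrt k)$. Its gain with normal errors is $\E F(b_0+T)$. Since $T$ is symmetric, \eqref{eq:second} gives
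\[
\E F(b_0+T)\ge F(b_0)-C\,\E(T^2+|T|^3)\ge\sup_bF(b)-C/k .
\]
Finally, if $\eps$ has $k$ normal moments, then for every real $\mu$
\[
|\mu|\,\big|\E p(\mu+\eps)-\E p(\mu+Z)\big|\le C/k .
\]
For $|\mu|\le2k$ this follows from Lemma~\ref{lem:moments}. For $|\mu|>2k$, Chebyshev's inequality puts both expectations within $C/\mu^2$ of $I_{\{\mu>0\}}$.

\smallskip
\noindent{\bf Step ii)} \emph{Upper bound.} Condition on $(\btheta,\bV)$, and let $M_j(p)=\sum_{i\in\calI_j}\theta_i\E p(U_i)$. By Stein's identity and Lemma~\ref{lem:moments}, uniformly in $p\in\calB(\sqrt k)$,
\[
|\E T_j(p)-M_j(p)|\le2\sqrt k\,e^{-ck}\sum_{i\in\calI_j}\sqrt{V_i}.
\]
Lemma~\ref{lem:fluct}, with $a_i$ equal to $X_i$, $\sqrt{V_i}$ and $\theta_i$, bounds the uniform fluctuations of $T_j(p)$ and of $\sum_{i\in\calI_j}\theta_ip(U_i)$. In each case the unconditional value of $\E a_i^2(1+U_i^2)$ is finite, because $\E Y^2$ and $\E(Y^4/A)$ are finite. For fixed $k$ and $P$ the fluctuations therefore sum to $O(\sqrt{mn})=o(n)$ in expectation. Since $p_j$ maximizes $T_j$,
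\[
W_n\ge\frac1n\sum_j\E\sup_pM_j(p)-4\sqrt k\,e^{-ck}\,\E\sqrt A-o(1),
\]
with the supremum over the nonnegative $p\in\calB(\sqrt k)$.

Apply Step i) in group $j$ to the prior with mass proportional to $\sqrt{V_i}$ at $\mu_i$. It shows that $\sup_pM_j(p)$ is at least the best gain in that group under normal errors, less $(C/k)\sum_{i\in\calI_j}\sqrt{V_i}$. The expected sum of these normal gains, divided by $n$, has lower limit at least $w^N(P)$. This is proved as \eqref{eq:limit} was, now approximating the optimal rule by $[0,1]$-valued continuous functions in $L^1$ with weight $|\xi|$. Hence $\Gamma_k\le C/k$.

\smallskip
\noindent{\bf Step iii)} \emph{Lower bound.} Take $A\equiv1$, $\xi=\pm1$ with equal probabilities, and $\varphi_\pm(y)=\varphi(y\mp1)$. Let $\Omega=2\sqrt k$, $v(x)=\sin\Omega x$ and $\delta=\|\Pi v\|_\infty\le e^{-ck}$. With $t=1/(4\Omega)$, put
\[
h(y)=t\varphi(2y)\,(v-\Pi v)(2y),\qquad f_\pm=\varphi_\pm\mp h .
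\]
Since $\varphi(2y)\le2\min\{\varphi_+(y),\varphi_-(y)\}$, for large $k$ this defines a population in $\calP_k^\circ$ with the same law of $(\xi,A)$ as $P^\circ$. Every selection rule satisfies $W_n\le\frac12\int(f_+-f_-)_+$, whereas $w^N=\frac12\int_0^\infty(\varphi_+-\varphi_-)$. Now
\[
|2t\varphi(2y)\sin(2\Omega y)|\le|y|\varphi(y)\le2e^{-1/2}\varphi(y)|\sinh y|=|\varphi_+(y)-\varphi_-(y)|,
\]
so $\varphi_+(y)-\varphi_-(y)-2t\varphi(2y)\sin(2\Omega y)$ has the sign of $y$. Consequently
\[
w^N-W_n\ge t\int_0^\infty\varphi(2y)\sin(2\Omega y)\,dy-t\delta=\frac{\varphi(0)+o(1)}{8\Omega^2},
\]
where the last step is an integration by parts and $o(1)$ refers to $k\to\infty$. Hence $\Gamma_k\ge c/k$.
\end{proof}

\end{document}
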